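# ONE-SIMULATION STOCHASTIC APPROXIMATION WITH SMALL NOISE: SHARP RATES FOR DETERMINISTIC CYCLES AND A LOWER BOUND FOR RANDOM PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xiong, Wang and Fu (2002) proved that one-simulation stochastic approximation with periodic perturbations is asymptotically normal at rates up to $n^{-1/3}$. They left open whether deterministic perturbations can be faster than random ones. Suppose that the objective has $s\ge3$ bounded derivatives and satisfies a strong descent condition on a known ball, and that the $n$th simulation has martingale noise of variance $O(n^{-\kappa})$, $\kappa\ge0$. We construct periodic sequences whose projected end-of-period iterates have root mean square error $O(n^{-\rho})$, where

$$\rho=(s-1)\min\Big\{\frac{1+\kappa}{2s},\ \frac{3}{s+3}\Big\}.$$

When the first term is strictly smaller, the iterates are asymptotically normal under standard conditions on the noise. In the worst case no algorithm improves the first term, and no periodic sequence with vanishing power-law gains improves the second. In contrast, with independent symmetric perturbations, a recursion that stays in the ball with high probability cannot beat $n^{-(s-1)/(2s)}$ in the worst case. This holds for all deterministic gains and all linear averaging, even without noise.

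## 1 INTRODUCTION

The procedure of Kiefer and Wolfowitz (1952) minimizes a function from noisy values, at a cost per iteration that grows with the dimension. Simultaneous perturbation stochastic approximation (SPSA) uses random directions to reduce this cost to two simulations (Spall 1992) or to one (Spall 1997). Bhatnagar et al. (2003) observed numerically that deterministic directions improve the one-simulation form. Xiong, Wang and Fu (2002) proved a.s. convergence and asymptotic normality for periodic sequences. Their covariance lacks a term, proportional to the squared optimal value, that appears in Spall (1997). Their best rate is nevertheless the same $n^{-1/3}$, and they left open whether well-designed deterministic sequences converge faster than random ones. Chandramouli et al. (2017) later found the shortest cycles satisfying the convergence conditions, and Prashanth et al. (2020) studied two-simulation methods that freeze the iterate during a cycle.

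For $s$ derivatives and a fixed noise level, the optimal rate is $n^{-(s-1)/(2s)}$. It is attained by higher-order differences and by random kernels (Fabian 1967, Chen 1988, Polyak and Tsybakov 1990, Dippon 2003), and its dependence on the dimension is now known (Akhavan et al. 2024, Zhang et al. 2026). A gain in the worst-case exponent therefore requires a smaller noise. Without noise, Lauand and Meyn (2022) obtained fast rates for deterministic probing of fixed amplitude, with a limit that is in general biased. The closest result to ours is that of Lauand and Meyn (2026). They add a filter and a state-dependent gain to the one-simulation recursion, and obtain global stability and a noise-free error of order $(\log n)/n$ for a prescribed budget $n$.

This paper answers the question for the one-simulation recursion with no filter, on a known ball where a strong descent condition holds. The difficulty is that each update moves the iterate by a multiple of the unknown function value, so the algorithm perturbs itself. We design cycles that cancel this effect to third order, and prove that the fourth-order term can never be cancelled. Without noise, the end-of-cycle error is $O(n^{-1})$ for $s=3$, and its exponent tends to $3$ as $s$ grows. The worst-case exponent for independent symmetric perturbations is at most $1/3$ for $s=3$ and is always below $1/2$, provided the recursion stays in the ball.

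Section 2 states the convergence results and the lower bounds. Section 3 builds the cycles, and Section 4 discusses the scope of the results. Proofs are collected in the Appendix.

## 2 CONVERGENCE, ASYMPTOTIC NORMALITY AND LOWER BOUNDS

Let $L:\mathbb R^p\to\mathbb R$ have gradient $g$ and Hessian $H$. Fix an integer $s\ge3$ and constants $B,h>0$, and put $\Theta=\{x:\|x\|\le5\}$. The class $\mathcal L_s$ consists of the functions with the following two properties.

**(A1)** $L\in C^s(\mathbb R^p)$ and $\|D^kL\|\le B$ for $0\le k\le s$.

**(A2)** There is a point $\theta^*$ with $\|\theta^*\|\le1$ such that $g(x)^T(x-\theta^*)\ge h\|x-\theta^*\|^2$ on $\Theta$.

Thus $g(\theta^*)=0$ and $H(\theta^*)\succeq hI$. The value $L(\theta^*)$ is unknown to the algorithm. We use the following special case of Theorem 2.2 of Fabian (1968).

**Theorem 2.1:** Let $0<\alpha\le1$ and $\beta>0$. Put $\beta_+=\beta$ if $\alpha=1$ and $\beta_+=0$ otherwise. Let $\Gamma$ be symmetric, with $\Gamma_+=\Gamma-\frac12\beta_+I$ positive definite. Suppose that

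$$U_{j+1}=(I-j^{-\alpha}\Gamma)U_j+j^{-(\alpha+\beta)/2}V_j+j^{-\alpha-\beta/2}T_j,$$

where $E\|T_j-T\|\to0$ for a constant vector $T$. Suppose that the $V_j$ are martingale differences, bounded in $L^{2+\delta}$ for some $\delta>0$, whose conditional covariances are uniformly bounded and converge a.s. to a constant matrix $S$. Then $j^{\beta/2}U_j\to N(\Gamma_+^{-1}T,\Sigma)$ in distribution, where $\Gamma_+\Sigma+\Sigma\Gamma_+=S$.

The one-simulation recursion starts at a fixed $\theta_1$ with $\|\theta_1\|\le1$ and reads

$$\theta_{n+1}=\theta_n-\frac{a_n}{c_n}\,y_n r_n,\qquad y_n=L(x_n)+e_n,\qquad x_n=\theta_n+c_nd_n. \tag{1}$$

Write $b_n=a_n/c_n$. Let $\mathcal F_n$ contain everything that precedes $e_n$, including $(d_n,r_n)$. The noise may decrease with time or near the minimizer.

**(A3)** $E(e_n|\mathcal F_n)=0$ and $E(e_n^2|\mathcal F_n)\le\sigma^2n^{-\kappa}+\tau^2\|x_n-\theta^*\|^2$, where $\sigma,\tau,\kappa\ge0$.

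A *cycle* is a list $(d_i,r_i)_{i=1}^M$, repeated periodically, such that

$$\sum_{i=1}^M r_i=0,\qquad \sum_{i=1}^M r_id_i^T=I. \tag{2}$$

Up to the scale of $r_i$, this is condition (D4) of Xiong, Wang and Fu. One noise-free cycle with constant gains $b,c$ sends $\theta$ to $\Psi(\theta)=\theta+bz_{M+1}$, where

$$z_1=0,\qquad z_{i+1}=z_i-r_iL(\theta+bz_i+cd_i). \tag{3}$$

**Lemma 2.2:** For any cycle, uniformly over $L\in\mathcal L_s$, $x,y\in\mathbb R^p$ and $0\le b,c\le1$,

$$\Psi(x)-\Psi(y)=x-y-bc\,[g(x)-g(y)]+O\big((b^2+bc^2)\|x-y\|\big).$$

**Definition.** A cycle has *order $s$* if, for some $C$,

$$\|\Psi(\theta^*)-\theta^*\|\le Cb(c^s+b^3)\qquad\text{for all }L\in\mathcal L_s,\ 0\le b,c\le1. \tag{4}$$

Such cycles exist for all $p$ and $s$ (Section 3).

In the next two propositions we hold the gains constant during each cycle and index them by the cycle number $j$. At the end of each cycle we project the iterate onto $\Theta$. Let $\vartheta_j=\theta_{M(j-1)+1}$, and take

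$$a_j=a_0(j+J)^{-\alpha},\qquad c_j=c_0(j+J)^{-\gamma},\qquad a_0,c_0>0.$$

Define

$$\beta=\min\{2(s-1)\gamma,\ \ 6\alpha-8\gamma,\ \ \alpha+\kappa-2\gamma,\ \ \alpha\},$$

omitting the third entry if $\sigma=0$ and the fourth if $\tau=0$.

**Proposition 2.3 (convergence and rate):** Suppose that (A1–3) hold, the cycle has order $s$, and

**(B1)** $0<2\gamma\le\alpha\le1$ and $\alpha+\beta>1$;

**(B2)** $2a_0h>\beta$ if $\alpha=1$.

Fix $\epsilon>0$. If $\alpha=2\gamma$, take $c_0$ sufficiently large. Then, for all sufficiently large $J$:

1. $\theta_n\to\theta^*$ a.s.
2. $E\|\vartheta_j-\theta^*\|^2\le Cj^{-\beta}$.
3. With probability at least $1-\epsilon$, all $\theta_n$ and $x_n$ lie in $\Theta$ and the projection never acts.

The constant $C$ and the thresholds for $c_0$ and $J$ are uniform over $\mathcal L_s$ and over noise satisfying (A3).

The case $\alpha=2\gamma$, in which $a_n/c_n^2$ does not tend to zero, is excluded in Xiong, Wang and Fu. It gives the best noise-free rate when $s=3$.

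**Proposition 2.4 (asymptotic normality):** In addition to the hypotheses of Proposition 2.3, suppose that

**(C1)** $\tau=0$, $\sigma>0$, $\alpha>2\gamma$, and $\beta=\alpha+\kappa-2\gamma<6\alpha-8\gamma$;

**(C2)** $n^\kappa E(e_n^2|\mathcal F_n)\to\sigma_0^2$ a.s., and $\sup_nE|n^{\kappa/2}e_n|^{2+\delta}<\infty$ for some $\delta>0$.

Put $\Gamma_+=a_0H(\theta^*)-\frac12\beta_+I$. Then $j^{\beta/2}(\vartheta_j-\theta^*)\to N(\mu,\Sigma)$ in distribution, where

$$\Gamma_+\Sigma+\Sigma\Gamma_+=\frac{a_0^2\sigma_0^2}{c_0^2M^\kappa}\sum_{i=1}^Mr_ir_i^T.$$

The mean is $\mu=0$ if $\beta<2(s-1)\gamma$. Otherwise,

$$\mu=-a_0c_0^{s-1}\Gamma_+^{-1}v,\qquad v=\frac1{s!}\sum_{i=1}^M r_i\,D^sL(\theta^*)[d_i,\dots,d_i].$$

For $s=3$ and $\kappa=0$ this has the form of the limit found by Xiong, Wang and Fu. Within cycle $j$ the iterate moves by $O_P(b_j)$. Hence, if $\kappa<\alpha$, the same limit holds for every iterate of the cycle.

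Taking $\alpha=1$ in Proposition 2.3 gives the following root mean square errors at the end of a cycle, after $n$ simulations.

| Noise variance | $\gamma$ | Error | Error for $s=3$ |
|---|---|---|---|
| $O(n^{-\kappa})$ | $\min\{\frac{1+\kappa}{2s},\frac3{s+3}\}$ | $O(n^{-(s-1)\gamma})$ | $O(n^{-\min\{(1+\kappa)/3,\,1\}})$ |
| $O(\lVert x_n-\theta^*\rVert^2)$ | $1/4$ | $O(n^{-1/2})$ | $O(n^{-1/2})$ |
| zero | $\frac3{s+3}$ | $O(n^{-3(s-1)/(s+3)})$ | $O(n^{-1})$ |

In the first row, (C1) holds whenever $\kappa<(5s-3)/(s+3)$.

For the lower bounds, the class must contain a few test functions. We assume that $h\le1/2$ and that $B$ exceeds a constant depending only on $s$ and $p$.

**Proposition 2.5 (random perturbations):** Run (1) without projection. Suppose that each pair $(d_k,r_k)$ is independent of everything preceding it, with a law that may depend on $k$ but not on $L$. Fix $K\ge1$ and assume one of the following.

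**(D1)** For all $k$, the pairs $(d_k,r_k)$ and $(-d_k,-r_k)$ have the same law.

**(D2)** For all $k$, $Er_k=0$, $\|c_kd_k\|\le10$, and $E(u^Tr_k)^4\le K[E(u^Tr_k)^2]^2<\infty$ for all $u\in\mathbb R^p$.

Let $E(e_k|\mathcal F_k)=0$, and let $E(e_k^4|\mathcal F_k)\le K$ whenever $\|x_k\|\le15$. Zero noise is allowed.

Then there is $\epsilon_0=\epsilon_0(s,p,K)>0$ with the following property. For every $n$, all deterministic positive gains, and every estimator $\hat\theta=\sum_{k\le n+1}W_k\theta_k$ with deterministic matrices $W_k$, some $L\in\mathcal L_s$ satisfies

$$P\Big(\theta_k,x_k\in\Theta\text{ for all }k\le n,\ \text{ and }\ \|\hat\theta-\theta^*\|<\epsilon_0n^{-(s-1)/(2s)}\Big)\le1-\epsilon_0 .$$

**Remark:** By parts 2 and 3 of Proposition 2.3 and Chebyshev's inequality, the unprojected recursion with a cycle of order $s$ can be made to stay in $\Theta$ and attain the rates in the table with probability arbitrarily close to one. It is therefore polynomially faster in the worst case than every scheme of Proposition 2.5, in each row of the table except when $\kappa=0$. When $\kappa=0$, the choice $c_0=\sigma_0^{1/s}$ makes the limit law in Proposition 2.4 proportional to $\sigma_0^{(s-1)/s}$. The bound of Proposition 2.5 does not decrease with $\sigma_0$, so the gain is then a constant factor that is unbounded as $\sigma_0\to0$.

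The last proposition shows that the exponent in the first row is sharp in the worst case over objectives and noise.

**Proposition 2.6 (optimality):**

(a) Let the $e_k$ be independent $N(0,\sigma^2k^{-\kappa})$ variables with $\sigma>0$. There is $\epsilon_1=\epsilon_1(s,p)>0$ such that, for large $n$, any sequential procedure using $n$ simulations has error at least $\epsilon_1(\sigma^2n^{-1-\kappa})^{(s-1)/(2s)}$ with probability at least $1/4$, for some $L\in\mathcal L_s$.

(b) Let the noise be zero and take any cycle, with or without the projection. Let the gains be deterministic, positive and constant on cycles, with $b_j\to0$, $c_j\to0$ and $\limsup_N\sum_{N\le j<2N}a_j>0$. Then

$$\limsup_{j\to\infty}\ j^{3(s-1)/(s+3)}\sup_{L\in\mathcal L_s}\|\vartheta_j-\theta^*\|>0 .$$

The same holds for gains $a_n=a_0n^{-\alpha}$ and $c_n=c_0n^{-\gamma}$, with $0<\gamma<\alpha\le1$, that change at every iteration.

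Part (a) follows from the classical two-point argument of Chen (1988) and Polyak and Tsybakov (1990), and is included for completeness.

## 3 CONSTRUCTION OF CYCLES OF ORDER $s$

Moment conditions such as (2) ignore the order of the vectors within a cycle. Condition (4) depends on that order, because each update displaces the later simulation points.

**Proposition 3.1:** For every $s\ge3$ there is an integer $m_s$ such that, in every dimension $p$, there is a cycle of order $s$ and length $pm_s$.

We first work on a line. A *word* $W$ is a finite list of pairs of real numbers $(d_i,r_i)$. It is *admissible* if $\sum r_id_i^k=0$ for $k=0$ and for $2\le k<s$. Put $G(W)=\sum r_id_i$. Let $tW$ be the word obtained by multiplying every $r_i$ by $t$.

With indeterminates $f_0,f_2,f_3,\dots$ and the convention $f_1=0$, define $Q_W=(Q_{W,0},\dots,Q_{W,s-2})$ by

$$Q_{W,k}=\sum_{u+v=k}\frac{f_uf_{v+1}}{u!\,v!}\sum_{l<i}r_lr_i\,d_l^ud_i^v. \tag{5}$$

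These quadratic forms describe the leading effect of the displacement. The construction has four steps.

1. Solve a Vandermonde system on the nodes $0,\dots,s-1$ to obtain an admissible word $W_0$ with $G(W_0)=1$.
2. Append an admissible word $W'$ with $G(W')=0$ and $Q_{W'}=-Q_{W_0}$. Call the result $W_1$. The Appendix proves that $W'$ exists.
3. Concatenate $3W_1$, $4W_1$, $5W_1$ and $-6W_1$. The identity $3^3+4^3+5^3=6^3$ removes the cubic term.
4. Choose vectors $u_l$ for which $\sum u_lu_l^T$ is a positive multiple of $I$, such as the coordinate vectors. Run the word along each $u_l$ in turn, using the pairs $(d_iu_l,r_iu_l)$. Rescale the $r$'s to satisfy (2).

Step 2 uses commutators, as in the gradient approximations of Feiling, Belabbas and Ebenbauer (2022). Step 3 is the composition device used for numerical integrators by Yoshida (1990).

For example, when $s=3$ the first three steps can be replaced by the word

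$$(1,1),\quad(-1,-1),\quad(-1,-1),\quad(1,1). \tag{6}$$

Take a two-level orthogonal array of strength at least two, with entries $\pm1$, as in Xiong, Wang and Fu. Replacing each row $u$ by the Thue–Morse block $u,-u,-u,u$ gives an ordinary $\pm1$ SPSA sequence. Up to the scale of $r_n$, it is a cycle of order 3, and so it attains the last column of the table.

## 4 CONCLUSION

For objectives in $\mathcal L_s$ and noise variance $O(n^{-\kappa})$, we have found the best worst-case exponent for the end-of-cycle iterates of (1) with periodic perturbations and the gains allowed in Proposition 2.6. For every $\kappa>0$ it exceeds the exponent available to the random schemes of Proposition 2.5.

Propositions 2.5 and 2.6(b) concern recursion (1), which stores only the current iterate. They do not apply to two-simulation methods or to methods that subtract earlier measurements. Proposition 2.5 also excludes serially dependent perturbations. We do not know whether aperiodic sequences can exceed the exponent $3(s-1)/(s+3)$, and our proof gives no useful bound on $m_s$ for $s>3$.

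## APPENDIX

Constants denoted by $C$ or implied by $O(\cdot)$ are uniform over $\mathcal L_s$.

### Proof of Lemma 2.2

By induction in (3), each $z_i$ is a $C^s$ function of $(\theta,b,c)$. Its derivatives of orders $0,\dots,s$ are bounded when $b$ and $c$ range over a bounded set. Hence

$$\begin{aligned}D\Psi(\theta)&=I-b\sum_i r_i\,g(\theta+bz_i+cd_i)^T(I+bD_\theta z_i)\\&=I-b\sum_ir_i\,[g(\theta)+cH(\theta)d_i]^T+O(b^2+bc^2).\end{aligned}$$

By (2) this equals $I-bcH(\theta)+O(b^2+bc^2)$. Integrate along the segment from $y$ to $x$. □

### Proof of Proposition 2.3

Let $\Psi_j$ be the map for the gains of cycle $j$. Put

$$\delta_j=\vartheta_j-\theta^*,\qquad X_j=\|\delta_j\|^2,\qquad Y_j=\Psi_j(\vartheta_j)-\theta^*,\qquad \pi_j=c_j^{s-1}+b_j^3/c_j.$$

With sums over the iterations of cycle $j$, put $\eta_j=\sum|e_n|$ and $N_j=b_j\sum e_nr_n$. Write $E_j$ for expectation given the history at the start of that cycle.

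Let $\lambda=\sup_j\max\{c_j,b_j/c_j\}$. The choices of $c_0$ and $J$ make $\lambda$ as small as we wish. We have $b_j^2\le\lambda a_j$ and $b_jc_j^2\le\lambda a_j$. The constants in (7)–(10) do not depend on $c_0$ or $J$.

*One cycle.* Since $L$ is Lipschitz, the noisy and noise-free runs from $\vartheta_j$ differ by at most $Cb_j\eta_j$ during the cycle. Inserting this bound in the sum of the updates shows that the endpoint before projection satisfies

$$\tilde\vartheta_{j+1}-\theta^*=Y_j-N_j+\xi_j,\qquad\|\xi_j\|\le Cb_j^2\eta_j. \tag{7}$$

All iterates and simulation points of the cycle lie within $C(c_j+b_j\eta_j)$ of $\vartheta_j$. By (A3) and induction over the cycle, $E_j\eta_j^2$ is finite. Applying (A3) again, and absorbing a term $C\tau^2b_j^2E_j\eta_j^2$ on the left, gives

$$E_j\eta_j^2\le C\big(\sigma^2j^{-\kappa}+\tau^2c_j^2+\tau^2X_j\big). \tag{8}$$

By (A1–2), $\|\delta_j-a_jg(\vartheta_j)\|^2\le(1-2ha_j+B^2a_j^2)X_j$. Lemma 2.2 and (4) therefore give

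$$\|Y_j\|\le\big(1-(h-C\lambda)a_j\big)\|\delta_j\|+Ca_j\pi_j .$$

Fix $0<h_1<h_2<h$, with $2a_0h_1>\beta$ if $\alpha=1$. Square (7). Apply $2xy\le ta_jx^2+y^2/(ta_j)$, with a small fixed $t$, to the cross terms $\|Y_j\|\|\xi_j\|$ and $\|\delta_j\|a_j\pi_j$. Since $\|\xi_j\|^2/a_j\le Cb_j^2\eta_j^2$, for small $\lambda$ we obtain

$$X_{j+1}\le\|\tilde\vartheta_{j+1}-\theta^*\|^2\le(1-2h_2a_j)X_j-2Y_j^TN_j+C(a_j\pi_j^2+b_j^2\eta_j^2). \tag{9}$$

Using (8) and $b_j^2\le\lambda a_j$, we get

$$E_jX_{j+1}\le(1-2h_1a_j)X_j+C\omega_j,\qquad \omega_j=a_j\pi_j^2+\sigma^2b_j^2j^{-\kappa}+\tau^2a_j^2 . \tag{10}$$

*Rate and convergence.* The definition of $\beta$ gives $\omega_j=O(j^{-\alpha-\beta})$. Also,

$$(j+1)^{-\beta}-(1-2h_1a_j)j^{-\beta}\ge(2h_1a_j-\beta/j)\,j^{-\beta},$$

and for large $j$ the right side exceeds a positive multiple of $j^{-\alpha-\beta}$. Since $X_j$ is bounded, induction in (10) proves part 2.

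By (B1), $\sum\omega_j<\infty$. Thus $X_j+C\sum_{i\ge j}\omega_i$ is a nonnegative supermartingale, and $X_j$ converges a.s. The limit is zero by part 2. Summing (10) gives $2h_1\sum a_jEX_j\le4+C\sum\omega_j$. Together with (8), this yields

$$\Omega:=\sum_jE(a_j\pi_j^2+b_j^2\eta_j^2)\le C\Big(\lambda+\sum_j\omega_j\Big).$$

In particular $b_j\eta_j\to0$ a.s., which proves part 1.

*Confinement.* By dominated convergence, $\sum\omega_j\to0$ as $J\to\infty$. Hence $\Omega$ can be made arbitrarily small. The $Y_j$ are bounded, so the martingale $\sum Y_j^TN_j$ has variance at most $C\Omega$.

Sum (9), recall that $X_1\le4$, and apply the inequalities of Doob and Markov. Outside an event of probability $C\Omega$, we have $\|\tilde\vartheta_{j+1}-\theta^*\|\le3$ and $C(c_j+b_j\eta_j)\le1$ for all $j$. All iterates and simulation points then have norm at most $5$, and the projection never acts. □

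### Proof of Proposition 2.4

Since $\alpha>2\gamma$, we have $b_j^2+b_jc_j^2=o(a_j)$. Lemma 2.2 and (7) give

$$\delta_{j+1}=\big(I-j^{-\alpha}a_0H(\theta^*)\big)\delta_j-N_j+[\Psi_j(\theta^*)-\theta^*]+\zeta_j+\Pi_j,$$

where $\Pi_j$ is the correction due to projection and

$$\|\zeta_j\|\le Ca_jX_j+o(a_j)\|\delta_j\|+Cb_j^2\eta_j.$$

Here $b_jE\eta_j=O(j^{-(\alpha+\beta)/2})$ and $b_j=o(j^{-\alpha/2})$. With $EX_j=O(j^{-\beta})$, this gives $E\|\zeta_j\|=o(j^{-\alpha-\beta/2})$.

Almost surely, only finitely many $\Pi_j$ are nonzero. Each is propagated by a product of the matrices $I-j^{-\alpha}a_0H(\theta^*)$, and this product is $o(j^{-\beta/2})$ by (B2). By linearity we may discard these terms.

If $\beta<2(s-1)\gamma$, then (4) and (C1) give $\Psi_j(\theta^*)-\theta^*=o(j^{-\alpha-\beta/2})$.

Suppose instead that $\beta=2(s-1)\gamma$. Then (C1) gives $b_j=o(c_j^{s/3})$. Let $P(b,c)$ be the Taylor polynomial of degree $s$ of $z_{M+1}$ in $(b,c)$, at $\theta=\theta^*$. On $0\le b\le c^{s/3}$ we have $z_{M+1}=P+o(c^s)$, and so $\|P\|\le Cc^s$ by (4). Equivalence of norms on polynomials of degree at most $s$ in the variable $b/c^{s/3}$ yields

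$$\|P(b,c)-P(0,c)\|\le Cc^s\,b/c^{s/3}.$$

At $b=0$ we have $z_{M+1}=-\sum r_iL(\theta^*+cd_i)=O(c^s)$, so $P(0,c)=-c^sv$. Therefore

$$\Psi_j(\theta^*)-\theta^*=-a_jc_j^{s-1}(v+o(1)).$$

Finally, put $V_j=-j^{(\alpha+\beta)/2}N_j$. These martingale differences are bounded in $L^{2+\delta}$, and their conditional covariances are bounded by (A3). By (C2) and dominated convergence for conditional expectations, the covariances converge a.s. to $(a_0\sigma_0/c_0)^2M^{-\kappa}\sum r_ir_i^T$. Theorem 2.1 now applies. □

### Test Functions for Propositions 2.5 and 2.6

A superscript $(1)$ denotes the first coordinate. Let $\chi$ be smooth, compactly supported and equal to $1$ on $\{\|x\|\le15\}$. Put $q(x)=\frac12\chi(x)\|x\|^2$.

Choose $\iota\in(0,1)$ and a smooth compactly supported $\varphi$ such that $\varphi(x)=-\iota x^{(1)}$ on the unit ball and $\|D^k\varphi\|\le1/2$ for $0\le k\le s$. For $0<w\le1$, set

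$$F_w(x)=w^s\varphi(x/w),\qquad L_w=2+q+F_w,$$

and put $F_0=0$ and $L_0=2+q$. On $\Theta$ the Hessian of $L_w$ is at least $I/2$, so $L_w\in\mathcal L_s$. Its minimizer in $\Theta$ is $\theta^*_w=(\iota w^{s-1},0,\dots,0)^T$. Moreover $|F_w|\le w^s$, and $1\le L_w\le116$ on $\{\|x\|\le15\}$.

### Proof of Proposition 2.5

Assume (D2) first. Absorb the gains by replacing $r_k$ with $b_kr_k$ and $d_k$ with $c_kd_k$. Let $\nu$ be the first $k$ with $\theta_k\notin\Theta$. In this proof, $E_k$ denotes expectation given the history before $(d_k,r_k)$ is drawn.

*An affine representation.* Take the objective $L_w$. For $k<\nu$ we have $\|x_k\|\le15$, where $q$ is exactly quadratic. Since $Er_k=0$,

$$E_k[r_ky_k]=E[r_kd_k^T]\,\theta_k+\tfrac12E[r_k\|d_k\|^2]+E_k[r_kF_w(x_k)].$$

The first two terms form a deterministic affine function of $\theta_k$. Solving the resulting affine recursion shows that, on $\{\nu>n\}$,

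$$\hat\theta^{(1)}=z-D-S,$$

where

$$D=\sum_{k\le n}E_k[u_k^Tr_kF_w(x_k)],\qquad S=\sum_{k\le n}1_{\{k<\nu\}}\,u_k^T\big(r_ky_k-E_k[r_ky_k]\big).$$

The number $z$ and the vectors $u_k$ are deterministic and do not depend on $w$. Put $v_k^2=E(u_k^Tr_k)^2$ and $V^2=\sum v_k^2$. By the Cauchy–Schwarz inequality,

$$|D|\le w^s\sqrt n\,V. \tag{11}$$

*The size of $S$.* Suppose that $EX=0$ and $1\le Y\le116$, and let $t$ be real. Taking expectations in

$$X=(XY-t)/Y+t/Y$$

gives $|t|\le116\|XY-t\|_2$. The same identity then gives $\|X\|_2\le117\|XY-t\|_2$. Hence $\operatorname{Var}(XY)\ge117^{-2}EX^2$.

Apply this conditionally, with $X=u_k^Tr_k$ and $Y=L_w(x_k)$. The centered noise can only increase the variance. If $P(\nu>n)\ge1/2$, it follows that

$$ES=0,\qquad ES^2\ge(V/200)^2,\qquad ES^4\le CV^4. \tag{12}$$

The last bound follows from the inequalities of Burkholder and Minkowski, because the $k$th increment has $L^4$ norm at most $Cv_k$. Here $C$ depends only on $K$.

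*Conclusion under (D2).* Define $w_n$ by $w_n^s=1/(800\sqrt n)$. Choose $w\in\{0,w_n\}$ such that $|z-\iota w^{s-1}|\ge\iota w_n^{s-1}/2$. If $P(\nu>n)<1/2$ under $L_w$, there is nothing more to prove.

Otherwise, let $Z=z-\iota w^{s-1}-S$. By (12),

$$\|Z\|_2\ge\max\{\iota w_n^{s-1}/2,\ V/200\},\qquad EZ^4\le C(EZ^2)^2.$$

The Paley–Zygmund inequality gives $P(|Z|\ge\|Z\|_2/2)\ge p_0$, where $p_0=p_0(K)\in(0,1/2]$. By (11), $|D|\le\|Z\|_2/4$. Thus, with probability at least $p_0$, either $\nu\le n$ or

$$\|\hat\theta-\theta_w^*\|\ge|Z|-|D|\ge\iota w_n^{s-1}/8.$$

This is the required bound.

*The case (D1).* Condition on all the unordered pairs $\{(d_k,r_k),(-d_k,-r_k)\}$, $k\le n$. The conditions on the noise are preserved, because later pairs are independent of the past. If some $\|c_kd_k\|>10$, then $\theta_k$ and $x_k$ cannot both lie in $\Theta$. Otherwise (D2) holds conditionally.

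In both cases the conditional failure probabilities under $L_0$ and $L_{w_n}$ sum to at least $p_0$. After taking expectations, one of the two is at least $p_0/2$. □

### Proof of Proposition 2.6

(a) Take $w^{2s}=\sigma^2n^{-1-\kappa}$. By the chain rule, the Kullback–Leibler divergence between the laws of the data under $L_0$ and $L_w$ is at most

$$\frac{w^{2s}}{2\sigma^2}\sum_{k\le n}k^\kappa\le\frac12.$$

Their total variation distance is then at most $1/2$, by Pinsker's inequality. The two minimizers are $\iota w^{s-1}$ apart, so the claim holds with $\epsilon_1=\iota/2$.

(b) Put $\rho_*=3(s-1)/(s+3)$, and note that $\rho_*\ge1$. If the claim fails, then

$$\Delta:=\sup_{L\in\mathcal L_s}\max_{N\le j\le2N}\|\vartheta_j-\theta^*\|=o(N^{-\rho_*}).$$

Sums over $j$ below run over $N\le j<2N$. Put $A=\sum a_j$ and $U=\sum b_j^2$. Let $N\to\infty$ along a subsequence on which $A$ is bounded away from zero. For large $N$ the projection does not act in this range.

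Define $\Lambda(L)=\sum_j[\Psi_j(\theta^*)-\theta^*]$. By Lemma 2.2,

$$\vartheta_{j+1}-\vartheta_j=\Psi_j(\theta^*)-\theta^*+O\big((a_j+b_j^2)\Delta\big).$$

Summing over $j$ gives

$$\|\Lambda(L)\|\le C\Delta(A+U)\qquad\text{for all }L\in\mathcal L_s. \tag{13}$$

*The fourth-order term cannot vanish.* Let $R_i=\sum_{l<i}r_l$, so that $R_1=R_{M+1}=0$. By (2), some $r_i^{(1)}$ is nonzero. Strict convexity of $t^4$ gives

$$0=\sum_i\big[(R_{i+1}^{(1)})^4-(R_i^{(1)})^4\big]>4\sum_ir_i^{(1)}(R_i^{(1)})^3. \tag{14}$$

Let $\phi(x)=q(x)+\chi(x)(x^{(1)})^3/100$. The four objectives $\ell+\phi$, for $\ell=0,1,2,3$, belong to $\mathcal L_s$ and have $\theta^*=0$. Substituting $z_i=\zeta_i-\ell R_i$ in (3), at $\theta=0$, gives

$$\zeta_1=0,\qquad\zeta_{i+1}=\zeta_i-r_i\,\phi(b\zeta_i+cd_i-tR_i),\qquad t=b\ell.$$

Hence $\Psi(0)=bZ(b,c,b\ell)$ for a smooth function $Z$ that does not depend on $\ell$. Since $Z(0,0,t)=-\sum r_i\phi(-tR_i)$,

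$$\partial_t^3Z(0,0,0)=\tfrac6{100}\sum_ir_i(R_i^{(1)})^3,$$

which is nonzero by (14). The third difference of $\Psi_j(0)$ in $\ell$ is therefore $b_j^4[\partial_t^3Z(0,0,0)+o(1)]$. Applying (13) to the four objectives gives $\sum b_j^4\le C\Delta(A+U)$.

Since $N\Delta\to0$, we have $U^2\le N\sum b_j^4=o(A+U)$. As $A$ is bounded below, this forces $U=o(A)$. Hölder's inequality now gives

$$\sum b_j\le N^{3/4}(C\Delta A)^{1/4}\le CAN^{3/4}\Delta^{1/4}. \tag{15}$$

*The steps are then too small.* Take $w=N^{-3/(s+3)}$, so that $\Delta=o(w^{s-1})$. By induction in (3), the maps $\Psi_j$ for $L_w$ and for $L_0$ differ by $O(b_jw^s)$. Lemma 2.2 for $L_0$, at the points $\theta_w^*$ and $0$, then gives

$$\Lambda(L_w)-\Lambda(L_0)=-A\theta_w^*+o(Aw^{s-1})+O\Big(w^s\sum b_j\Big).$$

Combining this with (13) and (15) yields

$$w^{s-1}\le C\big(\Delta+w^sN^{3/4}\Delta^{1/4}\big).$$

But $wN^{3/4}\Delta^{1/4}=o(w^{(s+3)/4}N^{3/4})=o(1)$. The right side is therefore $o(w^{s-1})$, a contradiction.

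*Gains that change at every iteration.* Let $b_j,c_j$ be the gains at the start of cycle $j$. Then $\Psi_j$ is given by (3), with vectors that differ from $(d_i,r_i)$ by $O(1/j)$. The error coefficient in Lemma 2.2 gains a term $O(b_j/j)$, which is $o(a_j)$ because $\gamma<1$. The formula for $\Psi_j(0)$ gains a term linear in $\ell$, which the third difference removes. Since $Z$ depends smoothly on the vectors, the rest of the proof is unchanged. □

### Proof of Proposition 3.1

Fix a direction $u$ and let $f(t)=L(\theta^*+tu)$. Put $f_k=f^{(k)}(0)$, so that $f_1=0$. Along $u$, a word acts by the maps $t\mapsto t-br_if(t+cd_i)$. Let $E_W$ be the endpoint of the run from $t=0$.

As in Lemma 2.2, $E_W/b$ is a $C^s$ function of $(b,c)$ with bounded derivatives, for either sign of $b$. At $b=0$, its value and its derivative in $b$ are

$$-\sum_ir_if(cd_i)\qquad\text{and}\qquad\sum_{l<i}r_lr_if(cd_l)f'(cd_i).$$

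Expand $E_W/b$ to total degree $s-1$, and use $(|b|+c)^s\le C(c^s+|b|^3)$. For an admissible word this gives

$$E_W=b^2\sum_{k=0}^{s-2}Q_{W,k}\,c^k+b^3P_W(c)+O(|b|c^s+b^4), \tag{16}$$

where $P_W$ is a polynomial whose coefficients depend on $f$ and are bounded.

*Step 2.* Let $\mathcal V_k$ be the span of the monomials

$$f_0f_{k+1},\ \ f_1f_k,\ \ \dots,\ \ f_{k+1}f_0, \tag{17}$$

with $f_1=0$. Put $\mathcal V=\bigoplus_{k=0}^{s-2}\mathcal V_k$, so that $Q_W\in\mathcal V$.

When two admissible words are concatenated, each cross term in (5) contains a factor $f_u\sum r_ld_l^u$ from the first word. This factor is zero for every $u<s$. Hence $Q$ is additive under concatenation. Also, $Q_{tW}=t^2Q_W$. It follows that

$$\mathcal K=\{Q_W:\ W\text{ admissible},\ G(W)=0\}$$

is a convex cone. We show that $\mathcal K=\mathcal V$.

For real $x$ and $y$, consider the word made of $m$ copies of each of

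$$(x,1/m),\quad(y,1/m),\quad(x,-1/m),\quad(y,-1/m),$$

in four consecutive blocks. All its moments $\sum r_id_i^k$ vanish, and direct summation gives

$$\sum_{l<i}r_lr_id_l^ud_i^v=x^uy^v-y^ux^v-\frac{x^{u+v}+y^{u+v}}m .$$

Letting $m\to\infty$, we find that the closure of $\mathcal K$ contains the vector $Q(x,y)$ whose $k$th component is

$$\sum_{u+v=k}\frac{x^uy^v}{u!\,v!}\,(f_uf_{v+1}-f_{u+1}f_v).$$

Since $Q(y,x)=-Q(x,y)$, the closure contains the linear span of these vectors. It therefore contains each coefficient of $Q(x,y)$ as a polynomial in $x$ and $y$, and so each element $f_uf_{v+1}-f_{u+1}f_v$ of $\mathcal V_{u+v}$.

These elements are the differences of consecutive terms of (17). The second term of (17) is zero, so they span $\mathcal V_k$. Thus $\mathcal K$ is a dense convex subset of the finite-dimensional space $\mathcal V$, and hence equals $\mathcal V$. This proves that $W'$ exists.

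*Step 3.* We now have $Q_{W_1}=0$. Replacing $W_1$ by $tW_1$ is the same as replacing $b$ by $tb$. By (16),

$$E_{tW_1}=t^3b^3P_{W_1}(c)+O(bc^s+b^4).$$

As a function of its starting point, the endpoint of any fixed word has derivative $1+O(b)$. The four endpoints therefore add under concatenation, up to $O(bc^s+b^4)$. The cubic terms cancel. The resulting word has endpoint $O(bc^s+b^4)$, and its value of $G$ is $6$.

*Step 4.* The map for each direction is Lipschitz and moves $\theta^*$ by $O(bc^s+b^4)$. Their composition does the same. Rescaling the $r$'s by a constant preserves this bound and gives (2). The coordinate directions give length $pm_s$, where $m_s$ is the length of the word in Step 3.

*The word (6).* Here $f(t)=f_0+\frac12f_2t^2+O(|t|^3)$. Up to $O(b(b+c)^2)$, the four simulation points are

$$c,\qquad-c-bf_0,\qquad-c,\qquad c+bf_0 .$$

With the signs $+,-,-,+$, both the constant and the quadratic terms cancel. Hence $E_W=O(b(b+c)^3)=O(bc^3+b^4)$, and Step 4 applies with $G=4$. □
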